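# Lower Bounds for Submodular Function Minimization with Two or More Monotone Parameters

Claude

*Autonomous unpublished manuscript*

**Abstract**

Fleischer and Iwata minimize a whole strong map sequence of submodular functions within their time bound for a single function. We show that no such saving is possible with a second parameter. Suppose that each of $d$ disjoint groups in an $n$-element ground set has a variable price, while the other elements have none. For fixed $d\ge2$, minimizers for all price vectors can be found by $O(n^d)$ separate minimizations. We prove that this problem contains $\Omega(n^d)$ independent minimization problems on $n/2$ elements, and that it needs $\Omega(n^{d+1})$ function evaluations even with randomization. Applications include a lower bound for ratio minimization, a reduction from triangle detection to the arc-weighted directed densest subgraph problem, and, under the Strong Exponential Time Hypothesis, a lower bound for parametric maximum flow.

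## 1 Introduction

A real function $f$ on the subsets of an $n$-element set $V$ is called *submodular* when
$$f(X)+f(Y)\ge f(X\cup Y)+f(X\cap Y)\qquad(X,Y\subseteq V).$$
*Submodular function minimization* (SFM) asks for a set of least value, given an oracle that evaluates $f$. Jiang [17] showed that $O(n^2\log n)$ evaluations suffice, and Ene and Nguyen [9] recently attained this bound in strongly polynomial time. Chakrabarty, Graur, Jiang, and Sidford [4] proved that deterministic algorithms need $\Omega(n\log n)$ evaluations.

Related functions can often be minimized together at little extra cost. Gallo, Grigoriadis, and Tarjan [11] discovered this for monotone parametric networks, and Iwata, Murota, and Shigeno [15] identified strong maps as the corresponding notion for submodular functions. Fleischer and Iwata [10] minimize a strong map sequence of length $k$ with $O(n^7+kn^2)$ evaluations, where the first term is their bound for one SFM. They also minimize $f(X)/w(X)$, for a positive vector $w$, within that bound. Nagano [21] later gave a faster algorithm with the same feature. In particular, $\min_X\{f(X)-\theta|X\cap A|\}$ has up to $n+1$ linear pieces, and they are all found for about the cost of one.

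In this paper, we determine how far this extends to several parameters. Let $A_1,\dots,A_d$ be disjoint subsets of $V$, which need not cover $V$, and consider
$$f_\theta(X)=f(X)-\theta_1|X\cap A_1|-\cdots-\theta_d|X\cap A_d|.$$
Raising any parameter gives a strong map. The minimum value has $O(n^d)$ pieces, and $O(n^d)$ unrelated calls to SFM find them. One might expect to sweep one parameter by the method of [10] and pay for only $O(n^{d-1})$ calls.

We show that this fails for every fixed $d\ge2$. There are instances with $\Omega(n^d)$ pairwise incomparable minimizers, and an arbitrary SFM instance on $n/2$ elements can be attached to each of them. Consequently, if $\tau(n)$ is the deterministic query complexity of SFM, then that of the $d$-parameter problem lies between
$$\Omega(n^d)\,\tau(\lfloor n/2\rfloor)\qquad\text{and}\qquad O(n^d)\,\tau(n),$$
whatever $\tau$ turns out to be. Randomized algorithms need $\Omega(n^{d+1})$ evaluations, even for polynomially bounded integer functions. For such functions, one parameter costs $O(n^2\log^2n)$ evaluations, while two cost $\Omega(n^3)$.

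The closest earlier results count pieces. Carstensen [3] and Mulmuley [20] gave minimum cut problems with one non-monotone parameter and superpolynomially many pieces. Allman, Lo, and McCormick [1] obtained exponentially many with two monotone parameters. Such examples need large coefficients on the parameters. With our 0/1 coefficients, counting pieces cannot give a bound above $O(n^d)$. What we prove is that each piece can cost a full minimization. The main step is to construct the incomparable minimizers, using two singular quadratic forms with a common irrational kernel.

We then give three applications, again for fixed $d\ge2$.

- Minimizing $f(X)$ divided by the geometric mean of the numbers $|X\cap A_i|$ needs $\Omega(n^{d+1}/\log^dn)$ evaluations. This holds under sign conditions on $f$ that make $O(n^d)$ calls to SFM sufficient.
- An almost-linear exact algorithm for the directed densest subgraph problem with polynomially bounded arc weights would detect triangles in $N$-vertex graphs in $N^{2+o(1)}$ time.
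- In a network with $m$ arcs, let $k$ source arcs take their capacities from $\theta_1,\dots,\theta_d$. The maximum flow value for all $\theta$ can be found by $O(k^d)$ flow computations. Under the Strong Exponential Time Hypothesis (SETH) [14], it needs $(k^dm)^{1-o(1)}$ time when $m=k^\gamma$, for any fixed $\gamma\ge1$.

The lower bounds for evaluations and for networks use elements outside the groups, such as the internal vertices of a network. The incomparable minimizers and the densest subgraph reduction do not.

### Notation and Definitions

The number $d$ is fixed, and implied constants may depend on it. The sets $A_i$ are the *groups*, and an element in no group is *neutral*. Put
$$a(X)=(|X\cap A_1|,\dots,|X\cap A_d|),\qquad f_\theta(X)=f(X)-\theta\cdot a(X),\qquad\varphi(\theta)=\min_Xf_\theta(X).$$
A *piece* of $\varphi$ is an affine function that agrees with $\varphi$ on a nonempty open set. The *$d$-parameter problem* is to list the pieces, each with a set $X$ for which the piece is $\theta\mapsto f_\theta(X)$. This list gives a minimizer for every $\theta$.

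We write $\tau(n)$ for the least worst-case number of evaluations with which a deterministic algorithm finds a minimizer and its value. Other computation is free. We define $\tau_d(n)$ likewise for the $d$-parameter problem. A randomized algorithm must be correct with probability at least $2/3$, and we count its evaluations in the worst case.

There is a *strong map* $f\to\widehat f$ if $f-\widehat f$ is nondecreasing. In that case the minimal minimizer of $f$ is contained in that of $\widehat f$ (Topkis [22]). An *antichain* is a family of sets none of which contains another.

A *box* is a product of finite integer intervals. A function $F$ on a box is submodular if $F(p)+F(q)\ge F(p\vee q)+F(p\wedge q)$. This holds if and only if all the *mixed differences*
$$F(p+\chi_i+\chi_j)-F(p+\chi_i)-F(p+\chi_j)+F(p)\qquad(i\ne j)$$
are nonpositive [22], where $\chi_i$ is the $i$th unit vector. Set functions are the case of the box $\{0,1\}^V$.

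## 2 Independent Minimization Problems

### 2.1 Building Submodular Functions

We first recall a standard way to pass from boxes to sets. A coordinate $p_j\in\{l_j,\dots,u_j\}$ is *represented* by the elements $(j,s)$ with $l_j<s\le u_j$. A point $p$ corresponds to the set $X(p)=\{(j,s)\mid s\le p_j\}$. We call these sets *closed*.

**Lemma 2.1** *Let $F$ be submodular on a box, and let $L\ge0$. There is a submodular set function $g$ with $g(X(p))=F(p)$ for all $p$, and with $g(X)\ge\max F+L$ whenever $X$ is not closed. If $F$ and $L$ are integral and polynomially bounded, then so is $g$.*

*Proof.* Let $p(X)$ be the least point with $X\subseteq X(p(X))$. Then $p(X\cup Y)=p(X)\vee p(Y)$ and $p(X\cap Y)\le p(X)\wedge p(Y)$. For $\Lambda=L+\max F-\min F$, the function $F'(p)=F(p)+\Lambda|X(p)|$ is submodular and nondecreasing. Hence $g(X)=F'(p(X))-\Lambda|X|$ is submodular. It agrees with $F$ on closed sets and is at least $\min F+\Lambda$ elsewhere. ∎

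The next lemma attaches an arbitrary function to each member of an antichain. The terms $\pm2M|Y|$ are the "submodularizer" of [4], where one function is attached to one set.

**Lemma 2.2** *Let $U$ and $R\ne\emptyset$ be disjoint, and let $\mathcal A$ be an antichain of subsets of $U$. For each $X\in\mathcal A$, let $h_X$ be a submodular function on $R$ with $|h_X|\le M$. For $X\subseteq U$ and $Y\subseteq R$, put*
$$\eta(X,Y)=\begin{cases}h_X(Y)&\text{if }X\in\mathcal A,\\-2M|Y|&\text{if $X$ strictly contains a member of }\mathcal A,\\2M|Y|&\text{otherwise.}\end{cases}$$
*Then $H(X\cup Y)=\eta(X,Y)-4M|R|\,|X|^2$ is submodular on $U\cup R$.*

*Proof.* We check the mixed differences. For two elements of $R$, they are nonpositive because every $\eta(X,\cdot)$ is submodular.

For two elements of $U$, the function $\eta$ contributes at most $8M|R|$, since $|\eta|\le2M|R|$. The quadratic term contributes $-8M|R|$.

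For $u\in U\setminus X$ and $v\in R\setminus Y$, put $\mu(X)=\eta(X,Y\cup\{v\})-\eta(X,Y)$. This always lies in $[-2M,2M]$. If $X$ contains a member of $\mathcal A$, then $\mu(X\cup\{u\})=-2M$. Otherwise $\mu(X)=2M$. In both cases $\mu(X\cup\{u\})\le\mu(X)$. ∎

An evaluation of $H$ requires at most one evaluation of one $h_X$.

### 2.2 The Cost of Independent Instances

Independent instances cannot share evaluations. Part (a) below hides a value on a chain, in the spirit of Graur, Pollner, Ramaswamy, and Weinberg [12]. Part (b) is the usual direct sum argument for decision trees; see [16].

**Lemma 2.3** *Suppose that $K$ submodular functions on $\rho\ge1$ elements are given by separate oracles.*

(a) *A randomized algorithm that decides whether some function takes a negative value needs at least $K(\rho+1)/3$ evaluations, even for integer values in $[-\rho^2,\rho^2]$.*

(b) *A deterministic algorithm that finds a minimizer and the minimum value of every function needs at least $K\tau(\rho)/3$ evaluations, even for values in $[-1,1]$.*

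*Proof.* (a) For $Y\subseteq\{1,\dots,\rho\}$, let $h(Y)$ count the pairs $i<j$ with $i\notin Y$ and $j\in Y$. This function is nonnegative and vanishes on the $\rho+1$ initial segments. All its mixed differences equal $-1$, so it stays submodular when one value is lowered by 1.

Run the algorithm with all $K$ functions equal to $h$. Lowering one function at one initial segment changes the correct answer. Hence each of these $K(\rho+1)$ values is evaluated with probability at least $1/3$.

(b) Let $\tau'$ be the deterministic complexity for one function with values in $[-1,1]$. The example in (a), after scaling, gives $\tau'\ge\rho+1$. For an unbounded function, evaluate the empty set, the singletons, and the complements of these sets. The answers bound all marginal values, so the function can then be scaled into $[-1,1]$. Thus $\tau(\rho)\le\tau'+2\rho+2\le3\tau'$.

For each of the $K$ functions, consider the least worst-case number of further evaluations needed for it, given its answers so far. This number is initially $\tau'$. Every query has a consistent answer that lowers it by at most 1, and an adversary gives that answer. After fewer than $K\tau'$ queries, the number is still positive for some function. No output for that function is correct in all consistent cases. ∎

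## 3 Parametric Submodular Function Minimization

### 3.1 Upper Bounds

The following bound comes from the probing method of Eisner and Severance [8] and of Dobkin, Edelsbrunner, and Yap [7]. It makes no use of strong maps.

**Lemma 3.1** *If the groups contain $k\ge1$ elements in total, the $d$-parameter problem can be solved by $O(k^d)$ calls to SFM.*

*Proof.* We may assume that no group is empty. Let $\Pi\subseteq\mathbf R^{d+1}$ consist of the points on or above the convex hull of the points $(a(X),f(X))$. The pieces of $\varphi$ correspond to the vertices of $\Pi$.

First minimize $f$ with each group forced entirely in or entirely out. These $2^d$ calls give the lowest points of $\Pi$ over the corners of $\prod_i[0,|A_i|]$. Let $\Pi'\subseteq\Pi$ be generated in the same way by the points found so far. While $\Pi'$ has a nonvertical facet whose hyperplane $y=\theta\cdot a+\beta$ is unconfirmed, minimize $f_\theta$. If the minimum is $\beta$, confirm the hyperplane, which then contains a facet of $\Pi$. Otherwise add the point of the minimizer. At termination $\Pi'=\Pi$.

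Each added point is the lowest point of $\Pi$ over a new integer vector, so there are $O(k^d)$ additions. The nonvertical facets of $\Pi$ project to lattice polytopes with disjoint interiors, each of volume at least $1/d!$. Hence there are at most $d!\,k^d$ confirmations. ∎

For $d=1$, strong maps give much more. If $f$ is integral and $|f|\le M$, the breakpoints are fractions in $[-2M,2M]$ with denominators at most $n$. They are separated by $O(\log nM)$ levels of bisection, as in Hochbaum [13]. Given minimizers $X'\subseteq X''$ at the ends of an interval, some minimizer at its midpoint lies between $X'$ and $X''$. The problems of one level therefore have disjoint ground sets. By [17], the total is $O(n^2\log n\log nM)$ evaluations.

### 3.2 An Antichain of Minimizers

We use two vectors $p,q\in\mathbf Z^d$ that do not interact but are charged the same prices. At the prices that select $p=z$, the other vector will be $q=-Ez$ for a nonnegative matrix $E$. An increase in $p$ is thus accompanied by a decrease in $q$.

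Let $d\ge2$. Let $E$ be the symmetric $d\times d$ matrix whose first $d-1$ diagonal entries are 0 and whose other entries are 1. Let $c$ be the positive root of
$$c^2-(d-1)c-1=0.$$
Then $c>d-1$. It is irrational, because the only possible rational roots are $\pm1$. Define the symmetric matrices
$$Q=cI-E,\qquad P=-QE=E^2-cE.$$
For $d=2$, the number $c$ is the golden ratio, $p^\top Pp=(p_1-p_2/c)^2$, and $q^\top Qq=c(q_1-q_2/c)^2$.

**Lemma 3.2** *The off-diagonal entries of $P$ and $Q$ are negative. If $y\in\mathbf Z^d$ is nonzero and $\|y\|_\infty\le d\ell$, then both $y^\top Py$ and $y^\top Qy$ are at least a positive constant times $\ell^{-2}$.*

*Proof.* Let $i\ne j$. Then $Q_{ij}=-1$. One of the rows $i,j$ of $E$ has only $d-1$ ones, so $P_{ij}\le d-1-c<0$.

On the $(d-2)$-dimensional space where $y_d=0$ and $\sum_iy_i=0$, the matrix $E$ acts as $-I$. On the vectors $(\alpha,\dots,\alpha,\beta)$, it acts as
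$$(\alpha,\beta)\mapsto((d-2)\alpha+\beta,\ (d-1)\alpha+\beta).$$
This map has trace $d-1$ and determinant $-1$, so its eigenvalues are $c$ and $-1/c$. An eigenvector for $c$ is $u=(1,\dots,1,t)$, where $t=c-d+2$.

It follows that $P$ and $Q$ both have kernel $\mathbf Ru$. Their other eigenvalues are among $c+1$, $c+1/c$, and $1+1/c^2$, all of which exceed 1. Both forms are therefore at least the squared distance from $y$ to $\mathbf Ru$.

If $y_i\ne y_j$ for some $i,j<d$, this distance is at least $1/\sqrt2$. Otherwise $(y_1,y_d)\ne(0,0)$, and the distance is at least $|y_d-ty_1|/\sqrt{1+t^2}$. The number $t$ is an irrational quadratic algebraic integer. If $\bar t$ denotes its conjugate, then $(y_d-ty_1)(y_d-\bar ty_1)$ is a nonzero integer. The second factor is $O(\ell)$, so $|y_d-ty_1|=\Omega(1/\ell)$. ∎

**Theorem 3.3** *Let $d\ge2$ and $\ell\ge1$. There is an integral submodular function $g$ on $d(d+1)\ell$ elements, partitioned into $d$ groups, with the following property. For each $z\in\{0,\dots,\ell\}^d$ there is $\theta_z\in\mathbf Z^d$ such that $g_{\theta_z}$ has a unique minimizer $X_z$, and these $(\ell+1)^d$ sets are pairwise incomparable. The values of $g$ are polynomially bounded in $\ell$.*

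*Proof.* Work on the box of pairs $p\in\{0,\dots,\ell\}^d$ and $q\in\{-d\ell,\dots,0\}^d$. The elements representing $p_i$ and $q_i$ form the group $A_i$. Thus $a(X(p,q))$ is $p+q$ plus a constant vector.

Since $Pz=-QEz$, the function
$$p^\top Pp+q^\top Qq-2(Pz)\cdot(p+q)\tag{1}$$
equals
$$(p-z)^\top P(p-z)+(q+Ez)^\top Q(q+Ez)$$
up to a term depending only on $z$. The point $(z,-Ez)$ is in the box. By Lemma 3.2, the value of (1) at every other point is larger by $\Omega(\ell^{-2})$.

Now scale by $\Lambda$ and round each entry down, putting
$$F(p,q)=p^\top\lfloor\Lambda P\rfloor p+q^\top\lfloor\Lambda Q\rfloor q,\qquad\theta_z=\lfloor2\Lambda Pz\rfloor.$$
The off-diagonal entries remain negative, so $F$ is submodular. The function $F(p,q)-\theta_z\cdot(p+q)$ differs from $\Lambda$ times (1) by $O(\ell^2)$. If $\Lambda$ is a sufficiently large constant times $\ell^4$, its unique minimizer is still $(z,-Ez)$.

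Apply Lemma 2.1 with $L=1+2\max_{z,X}|\theta_z\cdot a(X)|$. Then $X_z=X(z,-Ez)$ is the unique minimizer of $g_{\theta_z}$.

Finally, $X_z\subseteq X_{z'}$ means that $z'-z\ge0$ and $E(z'-z)\le0$. Since $E$ is nonnegative and has no zero column, this forces $z=z'$. ∎

By Topkis's theorem, no strong map sequence contains two of the functions $g_{\theta_z}$. Their number is within a constant factor of the largest possible number of pieces.

### 3.3 The Lower Bound

**Theorem 3.4** *For fixed $d\ge2$, with neutral elements allowed,*
$$\Omega(n^d)\,\tau(\lfloor n/2\rfloor)\le\tau_d(n)\le O(n^d)\,\tau(n).$$
*Moreover, a randomized algorithm needs $\Omega(n^{d+1})$ evaluations to compute $\varphi$, even if $f$ is integral and polynomially bounded.*

*Proof.* Adding dummy elements shows that $\tau$ is nondecreasing. The upper bound then follows from Lemma 3.1.

For the lower bounds, take $g$ from Theorem 3.3 with $\ell=\lfloor n/(2d(d+1))\rfloor$, and let $U$ be its ground set. Add a set $R$ of $n-|U|\ge n/2$ neutral elements. For each $z$, let $h_z$ be any submodular function on $R$ with $|h_z|\le M$, where $M$ is a positive integer. Form $H$ by Lemma 2.2, attaching $h_z$ to $X_z$. Then $|H|\le6Mn^3$. With $\Lambda=13Mn^3$, define
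$$f(X\cup Y)=\Lambda g(X)+H(X\cup Y)\qquad(X\subseteq U,\ Y\subseteq R).$$
This function is submodular, and evaluating it requires at most one evaluation of one $h_z$.

At $\theta=\Lambda\theta_z$, we have $f_\theta(X\cup Y)=\Lambda g_{\theta_z}(X)+H(X\cup Y)$. Choosing $X\ne X_z$ raises the first term by at least $\Lambda$, which exceeds the range of $H$. Hence the minimizers are exactly the sets $X_z\cup Y$ for which $Y$ minimizes $h_z$. Furthermore,
$$\varphi(\Lambda\theta_z)=\Lambda g_{\theta_z}(X_z)-4M|R|\,|X_z|^2+\min_Yh_z(Y),$$
and the first two terms are known in advance.

A solution of the $d$-parameter problem therefore solves all $(\ell+1)^d=\Omega(n^d)$ instances, and $\varphi$ alone gives their minimum values. Apply Lemma 2.3(b) with $M=1$, and Lemma 2.3(a) with $M=n^2$. ∎

If neutral elements are forbidden and $d\ge3$, making $R$ the last group gives the lower bound $\Omega(n^{d-1})\,\tau(\lfloor n/2\rfloor)$. We do not know the true complexity when the groups cover $V$.

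## 4 Applications

### Minimizing a Ratio with Several Weights

Let $\psi(a)=(a_1\cdots a_d)^{1/d}$. We consider minimizing $f(X)/\psi(a(X))$ over the sets that meet every group, assuming that
$$f(\emptyset)=0,\qquad\min f<0,\qquad f(X)\ge0\ \text{ whenever $X$ misses a group.}\tag{2}$$
For $d=1$ and $A_1=V$, this is the ratio problem of [10] with unit weights, where (2) can be arranged by subtracting a multiple of $|X|$.

Let $Z_\ell$ be the set of vectors in $\{1,\dots,\ell\}^d$ whose entries have greatest common divisor 1. No two of them are proportional, and
$$|Z_\ell|\ge\ell^d\Big(1-\sum_{j\ge2}j^{-2}\Big)\ge\ell^d/3\qquad(d\ge2).\tag{3}$$

**Theorem 4.1** *Fix $d\ge2$ and allow neutral elements. For real-valued submodular functions satisfying (2), the ratio problem can be solved by $O(n^d)$ calls to SFM, and every randomized algorithm for it needs $\Omega(n^{d+1}/\log^dn)$ evaluations.*

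*Proof.* Let $-\lambda<0$ be the optimal ratio. The concave function $(a,y)\mapsto y+\lambda\psi(a)$ is nonnegative at the vertices of the polyhedron $\Pi$ of Lemma 3.1. It vanishes at the point of an optimal set, which lies on or above a convex combination of vertices. Hence it vanishes at each vertex in that combination. One of these has $y<0$ and is optimal. Lemma 3.1 now gives the upper bound.

For the lower bound, choose an even $r=O(\log n)$ with $\binom r{r/2}\ge n^d$, and put $\ell=\lfloor n/(2dr)\rfloor$. Give each $z\in Z_\ell$ its own set $S_z\subseteq\{1,\dots,r\}$ of size $r/2$. We use $r$ blocks $p^1,\dots,p^r\in\{0,\dots,\ell\}^d$. The elements representing their $i$th coordinates form $A_i$, so that $a=\sum_bp^b$ on closed sets. The remaining elements form a neutral set $R$ with $|R|\ge n/2$.

Let submodular functions $h_z$ on $R$ be given, with $|h_z|\le M=n^2$. Attach $h_z$ to $S_z$ by Lemma 2.2. Adding a modular term gives the submodular function
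$$H'(S,Y)=\eta(S,Y)+4M|R|\,|S|\,(r/2-|S|).$$
It satisfies $H'(\emptyset,\emptyset)=0$ and $H'(S_z,Y)=h_z(Y)$, and it is nonnegative when $|S|<r/2$.

Put $S(p)=\{b\mid p^b_1\ge1\}$. Let $\pi_b(x)=0$ if $x=0$, or if $x\in Z_\ell$ and $b\in S_x$. Let $\pi_b(x)=1$ otherwise. With $\varepsilon=1/(2d^2\ell^2)$ and a small $\delta>0$ to be chosen, define
$$F(p,Y)=\sum_{b=1}^r\big(\varepsilon\pi_b(p^b)-\psi(p^b)\big)+\delta H'(S(p),Y).$$

We check that $F$ is submodular. The last term is, because $p\mapsto S(p)$ preserves joins and meets. Consider a mixed difference of $\varepsilon\pi_b-\psi$ at $x$ in the directions $i,j$. If some other coordinate of $x$ is zero, it equals $\varepsilon(\pi_b(x)-1)\le0$. Otherwise the mixed difference of $\psi$ is at least $(d\ell)^{-2}$, and that of $\varepsilon\pi_b$ is at most $2\varepsilon=(d\ell)^{-2}$.

Next let $\Delta(p)=\psi(a)-\sum_b\psi(p^b)$. If $a$ has a zero coordinate, then $\Delta(p)=0$. Otherwise the inequality of arithmetic and geometric means gives
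$$\frac{\psi(p^b)}{\psi(a)}\le\frac1d\sum_i\frac{p^b_i}{a_i}.$$
Summing over $b$ shows that $\Delta(p)\ge0$, with equality exactly when every block is a multiple of $a$. Choose $\delta$, independently of the $h_z$, so that $\delta|H'|$ is always less than $\varepsilon$ and less than every positive value of $\Delta$. We have
$$F(p,Y)+\psi(a)=\Delta(p)+\varepsilon\sum_b\pi_b(p^b)+\delta H'(S(p),Y).\tag{4}$$

Suppose that (4) is negative. Then $\Delta(p)$ and all $\pi_b(p^b)$ vanish, and $|S(p)|\ge r/2$. Hence the nonzero blocks all equal one $z\in Z_\ell$, and $S(p)\subseteq S_z$. It follows that $S(p)=S_z$ and $h_z(Y)<0$. Conversely, setting $p^b=z$ for $b\in S_z$ and $p^b=0$ otherwise makes (4) equal to $\delta h_z(Y)$. At this point $F$ is negative, whatever $h_z$ is.

Extend $F$ to a set function $f$ by Lemma 2.1. Since $F(0,\emptyset)=0$, the function $f$ is nonnegative on the sets that are not closed. By the preceding paragraph, $f$ satisfies (2), and its optimal ratio is less than $-1$ if and only if some $h_z$ takes a negative value. Lemma 2.3(a) and (3) give the bound $\Omega(\ell^dn)$. ∎

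### Finding a Directed Densest Subgraph

In a digraph with nonnegative arc weights, let $w(S,T)$ be the weight of the arcs from $S$ to $T$. The *density* of a pair of nonempty vertex sets, introduced by Kannan and Vinay [18], is $w(S,T)/\sqrt{|S||T|}$. Maximizing it is a case of the ratio problem with $d=2$ and no neutral elements. Charikar [5] solves it by trying the $O(n^2)$ values of $|S|/|T|$.

The undirected problem has one parameter. For polynomially bounded integer weights, it takes almost-linear time by bisection and the maximum flow algorithm of [6]. The blocks of the last proof give evidence that the directed problem is harder.

**Theorem 4.2** *Triangle detection in an $N$-vertex graph reduces, in $N^2\log^{O(1)}N$ time, to computing the maximum density of a digraph with $O(N^2)$ arcs and polynomially bounded nonnegative integer weights.*

*Proof.* Put $\ell=\lceil\sqrt{3N}\rceil$. By (3), we can give each vertex $u$ its own $z_u\in Z_\ell\subseteq\mathbf Z^2$. Let $\pi_v(i,j)=0$ if $ij=0$, or if $(i,j)=z_u$ for a neighbor $u$ of $v$. Let $\pi_v(i,j)=1$ otherwise. Set
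$$\sigma=\frac1{8N\ell^3},\qquad\varepsilon=\frac\sigma{4N\ell^2},\qquad\delta=\frac\varepsilon{N^2}.$$

For each $v$, create a block of $\ell$ tails and $\ell$ heads, with an arc from each tail to each head. Choose the weights so that the first $i$ tails and the first $j$ heads span weight $\sqrt{ij}-\varepsilon\pi_v(i,j)$. The weight of arc $(i,j)$ is then within $2\varepsilon$ of $e_ie_j$, where $e_i=\sqrt i-\sqrt{i-1}$. It is positive, since $e_ie_j\ge1/(4\ell)$. For each edge $vv'$, add one arc of weight $\delta$ from the first tail of $v$ to the first head of $v'$.

We may assume that $S$ consists of tails and $T$ of heads. Let them have $s_v$ and $t_v$ vertices in block $v$. Let $w_0$ be the weights obtained with $\varepsilon=\delta=0$. Then $|w(S,T)-w_0(S,T)|<\sigma$. Since the $e_i$ decrease,
$$w_0(S,T)\le\sum_v\sqrt{s_vt_v}\le\sqrt{|S||T|}.\tag{5}$$

Suppose that $s_vt_{v'}\ne s_{v'}t_v$ for some $v,v'$. Lagrange's identity gives
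$$|S||T|-\Big(\sum_v\sqrt{s_vt_v}\Big)^2\ge\big(\sqrt{s_vt_{v'}}-\sqrt{s_{v'}t_v}\big)^2\ge\frac1{4\ell^2}.$$
As $\sqrt{|S||T|}\le N\ell$, the second inequality of (5) has slack at least $\sigma$. The density is then less than 1.

Otherwise every $(s_v,t_v)$ is a multiple of $(|S|,|T|)$, so $s_v>0$ if and only if $t_v>0$. If $S$ or $T$ is not an initial segment in some block, the first inequality of (5) has slack at least $\min_{i<\ell}(e_i-e_{i+1})\ge1/(4\ell^{3/2})\ge\sigma$. Again the density is less than 1.

In the remaining case,
$$w(S,T)=\sqrt{|S||T|}-\varepsilon\sum_v\pi_v(s_v,t_v)+\delta\mu,$$
where $\mu<N^2$ counts the edges within $W=\{v\mid s_v>0\}$. The density exceeds 1 only if $\mu\ge1$ and every $\pi_v(s_v,t_v)$ vanishes. Then the proportional vectors $(s_v,t_v)$, $v\in W$, all equal one $z_u$, and $u$ is adjacent to every vertex of $W$. This gives a triangle.

Conversely, given a triangle $uvv'$, take the initial segments of sizes $z_u$ in the blocks $v$ and $v'$. Their density is at least $1+\delta/(2\ell)$. The gap is inverse polynomial, so it survives scaling by a sufficiently large polynomial in $N$ and rounding the weights to integers. ∎

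### Finding Maximum Flow Values for Several Parameters

Consider a network with source $s$, sink $t$, and other vertices $V$. Call the members of the groups *terminals*. Each terminal in $A_i$ has an arc from $s$ of capacity $\theta_i>0$, and all other capacities are fixed nonnegative integers. This network is monotone in each parameter in the sense of [11]. If $f(X)$ is the capacity of the fixed arcs leaving $X\cup\{s\}$, the maximum flow value is $\varphi(\theta)+\theta\cdot a(V)$.

Suppose that there are $k$ terminals and $m$ arcs, with polynomially bounded capacities. For $d=1$, all pieces can be found in $m^{1+o(1)}$ time [2, 6]. For general $d$, Lemma 3.1 spends $k^dm^{1+o(1)}$ time on flows, in addition to convex hull computations on $O(k^d)$ points. We show that SETH allows no polynomial improvement on $k^dm$, even when $m$ is proportional to $k$.

**Theorem 4.3** *Fix $d\ge2$, $\gamma\ge1$, and $0<\varepsilon\le1$. Suppose that the pieces of $\varphi$ on the positive orthant can be listed in $O(k^{d+\gamma-\varepsilon})$ time for all networks with at most $k$ terminals, at most $k^\gamma$ arcs, and polynomially bounded fixed capacities. Then, for some $\delta>0$, satisfiability of a CNF formula with $N$ variables and $C$ clauses can be decided in $2^{(1-\delta)N}(N+C)^{O(1)}$ time. In particular, SETH is false.*

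Here only the affine functions must be listed, without their cuts. The quadratic forms of Section 3 would take $\Theta(k^2)$ arcs, so we use a sparser construction. It is a counter driven by a non-monotone parameter, in the tradition of [3].

Let $D\ge2$ and $B=4D$. For $x\in\{0,\dots,D-1\}^r$, write $\langle x\rangle=\sum_{j=0}^{r-1}B^jx_j$. For two such vectors, put
$$G(x,y)=2\langle x\rangle\langle y\rangle+\sum_jB^{2j}(x_j-y_j)^2.$$

**Lemma 4.4** *For each $z\in\{0,\dots,D-1\}^r$, the unique minimizer of $G(x,y)-2\langle z\rangle(\langle x\rangle+\langle y\rangle)$ is $x=y=z$.*

*Proof.* After adding $2\langle z\rangle^2$, the objective becomes
$$2(\langle x\rangle-\langle z\rangle)(\langle y\rangle-\langle z\rangle)+\sum_jB^{2j}(x_j-y_j)^2.$$
If $x=y$, this is nonnegative and vanishes only for $x=z$. Otherwise let $j$ be the largest index with $x_j\ne y_j$, and put $\omega=B^j|x_j-y_j|$. Since $(D-1)/(B-1)\le1/4$, we have $|\langle x\rangle-\langle y\rangle|\le5\omega/4$. The first term is thus at least $-\frac12(\langle x\rangle-\langle y\rangle)^2\ge-\frac{25}{32}\omega^2$. The sum is at least $\omega^2$, so the objective is positive. ∎

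The next lemma lets $O(q)$ terminals simulate a coefficient of either sign and of size up to $q^d$.

**Lemma 4.5** *Let $q\ge2$ be an integer. Put $u_i=q^{d-1}+q^{i-1}$ for $i<d$, and $u_d=-q^{d-1}$. Every integer $w$ with $|w|\le q^d$ equals $u\cdot\nu$ for a nonnegative integer vector $\nu$ with entries $O(q)$.*

*Proof.* Let $\nu_1,\dots,\nu_{d-1}$ be the base-$q$ digits of $w\bmod q^{d-1}$, least significant first, and then add $q$ to $\nu_{d-1}$. The sum $w'=\sum_{i<d}u_i\nu_i$ is congruent to $w$ modulo $q^{d-1}$, and $q^d\le w'=O(q^d)$. Take $\nu_d=(w'-w)/q^{d-1}$. ∎

*Proof of Theorem 4.3.* We split the variables into two parts, as in Williams [23] and in the flow reductions of Krauthgamer and Trabelsi [19]. Let $r\ge d$ be a constant to be chosen, and put
$$b=\left\lceil\frac{dN}{r(d+\gamma)}\right\rceil,\qquad D=2^b,\qquad q=\lceil B^{r/d}\rceil.$$
We may assume that $N$ is large, so that $rb\le N$. Divide the first $rb$ variables into $r$ blocks of size $b$. A vector $z\in\{0,\dots,D-1\}^r$ encodes an assignment to them. The other variables have $W=2^{N-rb}\le D^{\gamma r/d}$ assignments, which we call *completions*. Put $L=(C+1)(W+1)$ and $\Lambda=rDL+W+1$.

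Call a vertex *on* if it is on the source side of the cut. An infinite arc forces its head to be on whenever its tail is. The network has three parts.

*The counter.* Represent each $x_j$ and each $\bar y_j=D-1-y_j$ by $D-1$ vertices, with infinite arcs that keep the set of on vertices closed. In these coordinates, $G$ is a sum of functions of one coordinate and the products $-2B^{i+j}x_i\bar y_j$ for $i\ne j$. On closed sets, a function of one coordinate is modular up to a constant, and is realized by arcs from $s$ or to $t$. For 0/1 variables, the identity $-\xi\zeta=\xi(1-\zeta)-\xi$ realizes a negative product by an arc and a modular term. Hence $O(D^2)$ arcs realize $\Lambda G$ up to a known constant.

*The terminals.* Give a counter vertex $e$ the weight $w_e=B^j$ if it represents $x_j$, and $w_e=-B^j$ if it represents $\bar y_j$. The on vertices have total weight $\langle x\rangle+\langle y\rangle$ minus a constant. Write $w_e=u\cdot\nu$ by Lemma 4.5. For each $i$, join $e$ to $\nu_i$ new terminals of $A_i$ by infinite arcs in both directions. Give every terminal an arc to $t$ of capacity $\beta$, and put
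$$\theta_z=\beta\mathbf 1+2\Lambda\langle z\rangle u,$$
where $\beta$ is the least integer that makes every $\theta_z$ positive. When $e$ is on, its terminals contribute $-2\Lambda\langle z\rangle w_e$ to $f_{\theta_z}$. The first two parts therefore contribute $\Lambda$ times the objective of Lemma 4.4, up to a known term depending only on $z$.

*The formula.* We add three kinds of neutral vertices.

- Each clause has a vertex, with an arc to $t$ of capacity $W+1$.
- Each block $j$ and value $v\in\{0,\dots,D-1\}$ have a *selector*, with an arc from $s$ of capacity $L$. It has infinite arcs to the counter vertices expressing $x_j\ge v$ and $\bar y_j\ge D-1-v$, omitting a condition that is vacuous. It also has infinite arcs to the clauses satisfied by assigning $v$ to block $j$.
- Each completion has a vertex, with an arc from $s$ of capacity 1. It has infinite arcs to the clauses that it does not satisfy.

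Finally, replace the infinite capacities by an integer exceeding the capacity of the cut $\{s\}$ at every $\theta_z$.

For any state of the counter, all formula vertices may be off, and switching some on saves at most $rDL+W<\Lambda$. By Lemma 4.4 and integrality, every minimum cut at $\theta_z$ has $x=y=z$. Only the $r$ selectors $(j,z_j)$ can then be on. All of them are on, since $L>C(W+1)$. No clause is on unless these selectors force it, because switching it off together with all completions would lower the capacity. Thus the on clauses are those satisfied by $z$, and the on completions are those that extend $z$ to a satisfying assignment. Consequently,
$$\varphi(\theta_z)=\kappa_z-\#\{\text{satisfying extensions of }z\},\tag{6}$$
where $\kappa_z$ is computable from $z$ and the constants of the construction in $(N+C)^{O(1)}$ time.

All minimum cuts at $\theta_z$ have the same vector $a(X)$, which is read from prefix sums along the $2r$ counter coordinates. Near $\theta_z$, the function $\varphi$ therefore equals its piece with gradient $-a(X)$. After sorting the pieces by gradient, we evaluate (6) for all $D^r$ vectors $z$ and so decide satisfiability.

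It remains to bound the time. The network has $O(Dq)=O(D^{1+r/d})$ terminals and $O(Dq+D^2+(D+W)C)$ arcs. It meets the conditions of the theorem for some
$$k=\Theta(CD^{1+r/d})=O\big(C\,2^{N(1+d/r)/(d+\gamma)}\big).$$
Up to factors polynomial in $N+C$, building it takes $k^\gamma$ time and reading the answer takes $k^d$ time. Both are at most $k^{d+\gamma-\varepsilon}$. The exponent of 2 in the total running time is therefore
$$N\Big(1+\frac dr\Big)\Big(1-\frac\varepsilon{d+\gamma}\Big).$$
For a sufficiently large constant $r$, this is $(1-\delta)N$ with $\delta>0$. ∎

Thus, under SETH, networks with $n$ vertices and $O(n)$ arcs need $n^{3-o(1)}$ time for two parameters, while $n^{1+o(1)}$ time suffices for one.
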